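\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\H{\mathcal H}
\def\F{\mathcal F}
\def\M{\mathcal M}
\def\e{\varepsilon}
\def\Tr{{\rm Tr}\,}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}

\title{Moderate deviation representation theorem with application to
optimal confidence regions for noncommuting observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal error exponent for jointly estimating the expectation values of finitely many bounded observables from $n$ copies of an unknown quantum state, of any rank and dimension.
Let $C$ be a bounded open convex neighborhood of the origin.
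As $\e\to0$ and $n\e^2\to\infty$, the minimax probability that the error leaves $\e C$ is $\exp\{-n\e^2(E+o(1))\}$.
Here $E$ is the worst case, over states, of the supremal height of subsolutions to a nonlinear Dirichlet problem on $C$.
This follows from a representation theorem that characterizes the attainable rate functions.
For two Pauli observables of a qubit, $E$ is the maximum of the torsion function of $C$.
Normal error laws, on which the Holevo bound rests, are optimal for ellipsoids.
For cubes they can lose a factor arbitrarily close to two in the exponent at a given state.
\end{abstract}

\section{Introduction}

The theory of quantum local asymptotic normality (q-LAN) of \cite{YFG} was extended by Fujiwara and Yamagata \cite{FY17,FY20} to models whose rank may vary.
Their tool is the quantum Lebesgue decomposition
\[
 \sigma=R\rho R+\sigma^\perp\qquad(R\ge0,\ \ \sigma^\perp\ge0,\ \ \Tr\rho\sigma^\perp=0)
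\]
of a state $\sigma$ with respect to a state $\rho$.
They closed \cite{FY17} by asking for a representation theorem, that is, a description of everything that a sequence of measurements can achieve in the limit.
For deviations of order $n^{-1/2}$ they later gave one, under a condition called $D$-extendibility \cite{FY23}; see also \cite{KahnGuta}.
It identifies the Holevo bound \cite{Holevo} as the optimal quadratic risk.

Classical asymptotic theory goes further, and tells us how many samples a confidence region of given shape and level requires (cf.\ \cite{Bahadur,Ermakov}).
Suppose that the mean of a bounded random vector with covariance $V>0$ is estimated from $n$ samples, and let $C$ be a symmetric convex body.
The locally minimax probability that the error leaves $\e C$ is
\[
 \exp\Big\{-n\e^2\Big(\inf_{x\notin C}\tfrac12x^\top V^{-1}x+o(1)\Big)\Big\}
 \qquad(\e\to0,\ n\e^2\to\infty).
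\]
In particular, one normal law is optimal for every such $C$.

A quantum counterpart does not follow from q-LAN.
Convergence in distribution does not control vanishing error probabilities, and even the limiting Gaussian shift model has no single best measurement.
Hayashi \cite{Hayashi02} developed a large deviation theory for one real parameter, and Meyer et al.\ \cite{Meyer} bounded the error probability at fixed tolerance by means of hypothesis testing.
Optimal local power for tests of a scalar functional was obtained in \cite{KLY}.
For several parameters, Hayashi \cite{Hayashi98} treated pure states with unitarily invariant error, and Keyl \cite{Keyl} computed the rate function of a particular covariant measurement.
Tail probabilities of limiting distributions outside ellipsoids were optimized, under additional assumptions, in \cite{YCH}.
To our knowledge, the optimal exponent for a general region has not been found even for two Pauli observables.

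We solve this problem for the expectation values $\mu_j(\rho):=\Tr\rho A_j$ of fixed bounded observables $A_1,\dots,A_d$ in an unknown state $\rho$.
The answer depends on $\rho$ only through the complex covariance matrix
\begin{equation}\label{eq:Sigma}
 \Sigma(\rho)_{jk}:=\Tr\rho\,\tilde A_j\tilde A_k,\qquad \tilde A_j:=A_j-\mu_j(\rho)I.
\end{equation}
Recall that the covariance $W/n$ of a locally unbiased estimator of $\mu(\rho)$ obeys $W\ge\Sigma:=\Sigma(\rho)$, and that the Holevo bound minimizes a weighted trace of $W$ under this constraint \cite{Holevo}.
In terms of the normal rate function $F(x)=\frac12x^\top W^{-1}x$, the constraint reads
\begin{equation}\label{eq:adm}
 \sqrt\Sigma\;\nabla^2F(x)\,\sqrt\Sigma\le I .
\end{equation}
Our first result is that, for $\e\to0$ and $n\e^2\to\infty$, inequality \eqref{eq:adm} is the only restriction on the rate function of the error.
It must hold at every point $x$, but $F$ need be neither quadratic nor convex (Theorem \ref{thm:rep}).

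Our second result is the resulting sample complexity (Theorem \ref{thm:conf}).
Let $C$ be a bounded open convex neighborhood of the origin, and assume that not all $A_j$ are scalars.
The number of copies needed to keep the error in $\e C$ with probability $1-\delta$, for every state, is
\[
 \frac{(1+o(1))\log(1/\delta)}{\e^2\,\inf_\rho E_{\Sigma(\rho)}(C)}
 \qquad(\e,\delta\to0\ \text{at any relative speed}).
\]
The exponent $E_\Sigma(C)$ is defined through subsolutions of the Dirichlet problem
\begin{equation}\label{eq:Dir}
 \lambda_{\min}\big(I+\sqrt\Sigma\;\nabla^2w\,\sqrt\Sigma\big)=0\ \text{ in }C,
 \qquad w=0\ \text{ on }\partial C,
\end{equation}
and equals $\max w$ whenever there is a classical solution.
The same exponent is optimal for the i.i.d.\ q-LAN models of \cite{FY17} whose tangent space is $D$-invariant, if the sample size tends to infinity before the confidence level tends to one (Corollary \ref{cor:qlan}).

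Section \ref{sec:rate} introduces the admissible rate functions and relates them to plurisubharmonic functions and to \eqref{eq:Dir}.
Section \ref{sec:pointer} constructs measurements that realize them.
The main theorems are proved in Section \ref{sec:rep}.
Section \ref{sec:example} contains examples, including some in which every normal error law is suboptimal, and Section \ref{sec:conclusion} lists what remains open.
The facts that we quote from analysis are stated in the Appendix.

\section{Admissible rate functions}\label{sec:rate}

Throughout, $\Sigma$ is a $d\times d$ complex positive semidefinite matrix, and $C\subset\R^d$ is a bounded open convex set containing the origin.
A {\em loss} is a continuous function $\ell:\R^d\to\R$ that equals its maximum outside a compact set.

\begin{define}
Let $\F_\Sigma$ be the set of $C^2$ functions $F:\R^d\to\R$ that are constant outside a compact set, have $\min F=0$, and satisfy \eqref{eq:adm} for all $x$.
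We call them {\em admissible rate functions}, and put
\[
 \Lambda_\Sigma(\ell):=\inf_{F\in\F_\Sigma}\ \sup_{x\in\R^d}\,\{\ell(x)-F(x)\},
 \qquad
 E_\Sigma(C):=\sup_{F\in\F_\Sigma}\ \inf_{x\notin C}F(x).
\]
\end{define}

The class $\F_\Sigma$ contains $0$, so that $\min\ell\le\Lambda_\Sigma(\ell)\le\max\ell$.
It is invariant under translations and under $x\mapsto-x$, and $\F_{\overline\Sigma}=\F_\Sigma$.
If $\Sigma\le\Sigma'$, then $\sqrt\Sigma=\sqrt{\Sigma'}K$ for a contraction $K$, and hence $\F_{\Sigma'}\subset\F_\Sigma$.
Rescaling $F$ gives
\begin{equation}\label{eq:scale}
 E_{a\Sigma}(bC)=a^{-1}b^2E_\Sigma(C)\qquad(a,b>0).
\end{equation}

For $z\in\C^d$, let
\[
 q_\Sigma(z):=z^*\Sigma z,\qquad \pi_\Sigma(z):=2\,\Re(\Sigma z)\in\R^d .
\]
The Levi form of $z\mapsto q_\Sigma(z)-F(x\pm\pi_\Sigma(z))$ is $\Sigma-\Sigma\,\nabla^2F\,\Sigma$.
Thus \eqref{eq:adm} says that all these functions are plurisubharmonic (psh).
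The converse part of our theorem rests on the following way of recovering $F$ from psh functions.

\begin{lemma}\label{lem:limit}
Let $k\ge0$ be a loss.
Let $u_m$ be psh functions on $\C^d$ such that $u_m(0)\to0$ and, uniformly on compact sets,
\[
 u_m\le q_\Sigma-k\circ\pi_\Sigma+o(1).
\]
Then for every $\eta>0$ there is an $F\in\F_\Sigma$ with $F\ge k-\eta$.
\end{lemma}

\begin{proof}
Write $q=q_\Sigma$, $\pi=\pi_\Sigma$ and $t=\max k$.
A star on a function denotes upper semicontinuous regularization.
The function $u:=(\limsup_mu_m)^*$ is psh, and $v:=u-q$ satisfies $v(0)\ge0$ and $v\le-k\circ\pi$.
Since $q(\cdot+\zeta)-q$ is pluriharmonic, $q+v(\cdot+\zeta)$ is psh for every $\zeta$.
Therefore
\[
 v_1:=\Big(\max\Big\{-t,\ \sup_{\zeta\in\ker\pi}v(\cdot+\zeta)\Big\}\Big)^*
\]
is invariant under $\ker\pi$, the function $q+v_1$ is psh, $v_1(0)=0$, and $-t\le v_1\le-k\circ\pi$.

Let $v_2$ be the convolution of $v_1$ with a smooth radial probability density supported in a small ball.
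Then $q+v_2$ is psh, and $v_2=-F_1\circ\pi$ for a smooth function $F_1$ on the subspace $\mathcal V:=\pi(\C^d)$ of $\R^d$.
We have $0\le F_1\le t$, with $F_1=t$ outside a compact set.
If the ball is small enough, then $F_1\ge k-\eta/3$ on $\mathcal V$ by the uniform continuity of $k$, and $F_1(0)\le\eta/3$ by the sub-mean value inequality for $q+v_1$.

Decompose $x=x'+x''$ with $x'\in\mathcal V$ and $x''\perp\mathcal V$, and put
\[
 F_2(x):=t-\omega(x'')\,(t-F_1(x')),
\]
where $\omega$ is smooth, $0\le\omega\le1$ and $\omega(0)=1$.
If the support of $\omega$ is small enough, then $F_2\ge k-2\eta/3$.
The range of $\Sigma$ lies in $\mathcal V+i\mathcal V$, so that
\[
 \Sigma\,\nabla^2F_2\,\Sigma=\omega\,\Sigma\,\nabla^2F_1\,\Sigma\le\Sigma .
\]
This is \eqref{eq:adm} for $F_2$.
As $0\le\min F_2\le\eta/3$, we may take $F:=F_2-\min F_2$.
\end{proof}

\begin{lemma}\label{lem:cont}
For each loss $\ell$, the function $\Sigma\mapsto\Lambda_\Sigma(\ell)$ is continuous.
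\end{lemma}

\begin{proof}
If $F\in\F_\Sigma$ and $0<\beta<1$, then $(1-\beta)F\in\F_{\Sigma'}$ for all $\Sigma'$ near $\Sigma$, because $\nabla^2F$ is bounded.
Since $F$ is bounded too, this gives upper semicontinuity.

Now let $\Sigma_m\to\Sigma$ and $\Lambda_{\Sigma_m}(\ell)<\lambda$.
We show that $\Lambda_\Sigma(\ell)\le\lambda$, for which we may assume $\lambda<\max\ell$.
Choose $F_m\in\F_{\Sigma_m}$ with $F_m\ge(\ell-\lambda)_+$, and a zero $x_m$ of $F_m$.
The points $x_m$ lie in the compact set $\{\ell\le\lambda\}$, so we may assume $x_m\to x_0$.
Lemma \ref{lem:limit} applies to
\[
 u_m(z):=q_{\Sigma_m}(z)-F_m(x_m-\pi_{\Sigma_m}(z)),\qquad k(x):=(\ell(x_0-x)-\lambda)_+ .
\]
It gives $F\in\F_\Sigma$ with $\ell(x)-F(x_0-x)\le\lambda+\eta$ for all $x$, where $\eta>0$ is arbitrary.
\end{proof}

If $F\in\F_\Sigma$ and $F\ge t$ outside $C$, then $t-F$ is a subsolution of \eqref{eq:Dir} of height $t$.
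Thus $E_\Sigma(C)$ is the height of a Perron envelope, of the kind studied in \cite{HarveyLawson}.
The next lemma allows us to compute it.

\begin{lemma}\label{lem:Dir}
Let $f$ and $w$ be continuous on $\overline C$ and of class $C^2$ in $C$.
\begin{itemize}
\item[{\rm (a)}] If $\min f=0$, $f\ge t>0$ on $\partial C$, and $f$ satisfies \eqref{eq:adm} wherever $f<t$, then $E_\Sigma(C)\ge t$.
\item[{\rm (b)}] If $w$ solves \eqref{eq:Dir}, then $E_\Sigma(C)=\max w$.
\end{itemize}
\end{lemma}

\begin{proof}
Given a small $\eta>0$, take a smooth concave function $\chi$ on $[0,\infty)$ with $\chi(0)=0$ and $0\le\chi'\le1$ that is constant, and at least $t-2\eta$, on $[t-\eta,\infty)$.
Then $F:=\chi\circ f$ is constant near $\partial C$, and we extend it by that constant.
Since $\nabla^2F\le\chi'(f)\nabla^2f$, we have $F\in\F_\Sigma$.
This proves (a).

For (b), part (a) with $f=\max w-w$ gives $E_\Sigma(C)\ge\max w$.
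Conversely, let $F\in\F_\Sigma$ satisfy $F\ge t>0$ outside $C$, and let $0<\beta<1$.
The function $w-(1-\beta)(t-F)$ is nonnegative on $\partial C$.
At an interior minimum we would have $\nabla^2w\ge-(1-\beta)\nabla^2F$, and hence $I+\sqrt\Sigma\,\nabla^2w\sqrt\Sigma\ge\beta I$, contrary to \eqref{eq:Dir}.
So the function is nonnegative on $C$.
Evaluating it at a zero of $F$ gives $(1-\beta)t\le\max w$.
\end{proof}

\section{Pointer measurements}\label{sec:pointer}

We now realize each admissible rate function by a measurement.
The scheme is of the type introduced by Arthurs and Kelly \cite{ArthursKelly}: the copies interact in turn with a $d$-dimensional pointer, whose position is then read.
The work lies in the choice of the pointer state.
In this section $N\ge2$ is a large parameter, and $N^{O(1)}$ denotes a factor bounded by a fixed power of $N$.

\subsection{Construction of the pointer state}

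\begin{lemma}\label{lem:pointer}
Let $\Sigma>0$, $V:=\Re\Sigma$ and $B:=\overline\Sigma^{\,-1}$.
Let $F\in\F_\Sigma$ satisfy $F(x_0)=0$ and $\nabla^2F\le(1-\beta)\Sigma^{-1}$ for some $\beta>0$.
Then there are constants $c,c_1,c_2>0$ and, for each $N\ge 2$, entire functions $g$ and $G$ on $\C^d$ such that
\begin{equation}\label{eq:gG}
 G(y)=\int_{\R^d}g(p)\,e^{iNp\cdot y-Np^\top Vp/2}\,dp
\end{equation}
and the following hold.
\begin{itemize}
\item[{\rm (a)}] For all $x\in\R^d$ and $y\in\C^d$,
\[
 |G(y)|^2\le N^{O(1)}\exp N\big[(y-x)^*B(y-x)-F(x)-c|y-x_0|^2\big].
\]
\item[{\rm (b)}] $|g(p+i\lambda)|\le N^{O(1)}\exp N[-c_1|p|^2+c_2|\lambda|\,]$ for $p,\lambda\in\R^d$ with $|\lambda|\le1$.
\item[{\rm (c)}] The norm $\|g\|_{L^2(\R^d)}$ is bounded below by a positive constant.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the weight
\[
 \Phi(y):=\min_{x\in\R^d}\big\{(y-x)^*B(y-x)-F(x)\big\}\qquad(y\in\C^d).
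\]
We first show that $\Phi$ is strictly psh.
This is an instance of Kiselman's minimum principle \cite{Kiselman}, but a direct calculation is short.
The Hessian in $x$ of the expression in braces is $B+\overline B-\nabla^2F\ge B+\beta\overline B>0$.
Hence the minimizer $x(y)$ is unique, and it is the $C^1$ and Lipschitz solution of
\[
 (B+\overline B)x-\nabla F(x)=By+\overline B\,\overline y .
\]
We have $\partial\Phi/\partial\overline y=B(y-x(y))$.
Thus $|\nabla\Phi(y)|=O(1+|y|)$, and the Levi form of $\Phi$ is
\[
 B-B\big(B+\overline B-\nabla^2F(x(y))\big)^{-1}B\ \ge\ B-B(B+\beta\overline B)^{-1}B\ \ge\ 2cI
\]
for some $c>0$.
So $\Phi_1(y):=\Phi(y)-2c|y-x_0|^2$ is psh.
Since $\nabla F(x_0)=0$, we have $x(x_0)=x_0$ and $\Phi_1(x_0)=0$.

We next construct $G$ by the standard H\"ormander--Bombieri argument.
Let $\omega(y):=\omega_0(N(y-x_0))$, where $\omega_0$ is smooth, supported in the unit ball, and equal to one near the origin.
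With the psh weight $\varphi:=N\Phi_1+2d\log|y-x_0|$ we have $\int|\overline\partial\omega|^2e^{-\varphi}=O(N^2)$.
H\"ormander's theorem gives a solution of $\overline\partial v=\overline\partial\omega$ with
\[
 \int|v|^2e^{-\varphi}(1+|y|^2)^{-2}=O(N^2).
\]
The function $v$ is holomorphic near $x_0$, where $e^{-\varphi}$ is not integrable, so $v(x_0)=0$.
Therefore $G:=\omega-v$ is entire, $G(x_0)=1$, and
$\int|G|^2e^{-N\Phi_1}(1+|y|^2)^{-d-2}=O(N^2)$.
The mean value inequality on balls of radius $1/N$ now gives
\[
 |G(y)|^2\le N^{O(1)}e^{O(1+|y|)}e^{N\Phi_1(y)}
 \le N^{O(1)}\exp N\big[\Phi(y)-c|y-x_0|^2\big],
\]
which is (a).

For $y=r+is$ with $r,s\in\R^d$, the point $x:=y-i\overline\Sigma V^{-1}s$ is real, and $(y-x)^*B(y-x)=s^\top V^{-1}s$.
As $F\ge0$, part (a) yields
\begin{equation}\label{eq:Gstrip}
 |G(r+is)|^2\le N^{O(1)}\exp N\big[s^\top V^{-1}s-c|r-x_0|^2-c|s|^2\big].
\end{equation}
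Define the entire function
\[
 g(p):=\Big(\frac N{2\pi}\Big)^de^{Np^\top Vp/2}\int_{\R^d}G(r)e^{-iNp\cdot r}\,dr\qquad(p\in\C^d).
\]
To estimate $g(p+i\lambda)$ for real $p$ and $\lambda$, move the domain of integration to $\R^d-iVp$.
By \eqref{eq:Gstrip},
\[
 |g(p+i\lambda)|\le N^{O(1)}e^{-Nc|Vp|^2/2}\int_{\R^d}e^{N(\lambda\cdot r-c|r-x_0|^2/2)}\,dr,
\]
and (b) follows.
Fourier inversion and analytic continuation give \eqref{eq:gG}.
Finally, (c) follows from $G(x_0)=1$ and the Schwarz inequality in \eqref{eq:gG}.
\end{proof}

\subsection{Coupling the pointer to $n$ copies}

The smallness of $G$ in Lemma \ref{lem:pointer} comes from cancellations in \eqref{eq:gG}, and we must show that these survive for finite $n$.
We do so by writing every small holomorphic perturbation as a superposition of small shifts.

\begin{lemma}\label{lem:shift}
Let $\tau,L>0$, and let $\Psi$ be an entire function on $\C^m$ with $|\Psi(\zeta)|\le e^{\tau N}$ for $\max_j|\zeta_j|\le L$.
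Then there is a complex measure $\nu$ on the torus $\{a\in\C^m:|a_j|=\tau\text{ for all }j\}$, of total variation at most $(N\tau L+1)^me^{\tau N}$, such that
\[
 \Big|\Psi(\zeta)-\int e^{Na\cdot\zeta}\,\nu(da)\Big|\le m2^me^{\tau N(1-L)}
 \qquad\big(\max_j|\zeta_j|\le L/e\big).
\]
\end{lemma}

\begin{proof}
The Taylor coefficients of $\Psi$ satisfy $|c_\alpha|\le e^{\tau N}L^{-|\alpha|}$.
Hence the terms with $\max_j\alpha_j>N\tau L$ contribute at most the stated error.
For each remaining term we use
\[
 c_\alpha\zeta^\alpha=\frac{c_\alpha\,\alpha!}{(N\tau)^{|\alpha|}}
 \int_{\mathbb T^m}e^{N\tau\,\omega\cdot\zeta}\;\overline\omega^{\,\alpha}\,d\omega,
\]
where $d\omega$ is the Haar probability measure.
The prefactor has modulus at most $e^{\tau N}$, because $\alpha!\le(N\tau L)^{|\alpha|}$.
\end{proof}

From now on, $A=(A_1,\dots,A_d)$ is a fixed list of bounded observables on a separable Hilbert space $\H$.
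An {\em estimator} is a POVM on $\H^{\otimes n}$ with outcome $\hat\mu\in\R^d$.
Probabilities and expectations under $\rho^{\otimes n}$ are denoted by $\P_\rho$ and $\E_\rho$.
Given $\e>0$, we write
\[
 N:=n\e^2,\qquad X:=\frac{\hat\mu-\mu(\rho)}\e .
\]

\begin{lemma}\label{lem:direct}
Let $\Sigma_0\ge0$, $F_0\in\F_{\Sigma_0}$ and $\eta>0$.
There are $\delta>0$ and $N_0$ such that, whenever $\e\le\delta$ and $N\ge N_0$, some estimator satisfies
\[
 \E_\rho\,e^{NF_0(X)}\le e^{\eta N}
\]
for all states $\rho$ with $\|\Sigma(\rho)-\Sigma_0\|\le\delta$.
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1/2)$ with $2\beta\max F_0\le\eta/2$, and put $F:=(1-2\beta)F_0$ and $t:=\max F+1$.
For a small enough $\gamma>0$, the matrix $\Sigma:=\Sigma_0+\gamma I$ satisfies $\nabla^2F\le(1-\beta)\Sigma^{-1}$.
Take $g$ and $G$ from Lemma \ref{lem:pointer}, and define
\[
 K(y):=\int_{\R^d}g(p)\,e^{iNp\cdot y}\,\big(e^{-i\e p\cdot A}\big)^{\otimes n}\,dp\qquad(y\in\R^d).
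\]
By Plancherel's theorem, $\int K(y)^*K(y)\,dy=ZI$ with $Z:=(2\pi/N)^d\|g\|^2_{L^2}$.
By Lemma \ref{lem:pointer}(c), $Z^{-1}\le N^{O(1)}$.
The estimator is defined as follows.
Measure the POVM $Z^{-1}K(y)^*K(y)\,dy$, add to the outcome an independent centered normal vector of covariance $\gamma I/N$, and multiply the sum by $\e$.
It suffices to show that $\E_\rho e^{NF(X)}\le e^{\eta N/2}$.
No constant below depends on $\rho$, $n$ or $\e$.

{\em Step 1: large errors.}
Let $\kappa:=2(\sum_j\|A_j\|^2)^{1/2}$.
For $p,\lambda\in\R^d$ with $|\lambda|\le1$, put $Y_1:=\e p\cdot\tilde A$ and $Y_2:=\e\lambda\cdot\tilde A$.
Let $\psi_s:=e^{s(Y_2-iY_1)}\sqrt\rho$, and let $\langle\cdot\rangle_s$ denote the expectation in the state proportional to $\psi_s\psi_s^*$.
Then $\langle Y_2\rangle_0=0$, and
\[
 \frac d{ds}\log\|\psi_s\|_2=\langle Y_2\rangle_s,\qquad
 \frac d{ds}\langle Y_2\rangle_s\le2\|Y_2\|\big(\|Y_1\|+\|Y_2\|\big).
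\]
Hence $\|\psi_1\|_2^{\,n}\le\exp\{N\kappa^2(|p|+1)\}$.

For $x:=y-\mu(\rho)/\e$, we have
\[
 K(y)=\int_{\R^d}g(p)\,e^{iNp\cdot x}\big(e^{-i\e p\cdot\tilde A}\big)^{\otimes n}dp .
\]
Move the domain of integration to $\R^d+ix/|x|$.
The bound on $\psi_1$ and Lemma \ref{lem:pointer}(b) give
$\|K(y)\sqrt\rho^{\,\otimes n}\|_2\le e^{N(c_3-|x|)}$ for a constant $c_3$.
The added noise has Gaussian tails, so there is a constant $R$ such that
\begin{equation}\label{eq:tail}
 \P_\rho\{|X|>R\}\le e^{-tN}.
\end{equation}

{\em Step 2: a Gaussian identity.}
Define
\[
 Q_\Sigma(p',p):=p'^\top\Sigma p-\tfrac12p'^\top\Sigma p'-\tfrac12p^\top\Sigma p .
\]
This is linear in $\Sigma$, and $\Re Q_\Sigma\le0$ for real $p'$ and $p$.
Let $\xi$ be the complex Gaussian vector with density proportional to $e^{-N\xi^*B\xi}$.
Then $\E\,e^{iN(p\cdot\xi-p'\cdot\overline\xi)}=e^{Np'^\top\Sigma p}$.
Together with \eqref{eq:gG}, this shows that for $y,y'\in\C^d$,
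\begin{equation}\label{eq:Fock}
 \iint\overline{g(p')}\,g(p)\,e^{iN(p\cdot y-p'\cdot\overline{y'})}e^{NQ_\Sigma(p',p)}\,dp'dp
 =\E\big[\,\overline{G(y'+\xi)}\,G(y+\xi)\big].
\end{equation}
Let $x\in\R^d$ with $|x|\le R$, and let $a\in\C^d$ with $\max_j|a_j|\le\tau\le1$.
By Lemma \ref{lem:pointer}(a),
\begin{align}
 \E\,|G(x+a+\xi)|^2
 &\le N^{O(1)}e^{-NF(x)}\int_{\C^d}\exp N\big[2\,\Re a^*B(y-x)-c|y-x_0|^2\big]\,dy\notag\\
 &\le N^{O(1)}e^{N(c_4\tau-F(x))},\label{eq:Gauss}
\end{align}
where $c_4$ does not depend on $\tau$.
We now fix $\tau\in(0,1]$ so that $(c_4+1)\tau\le\eta/4$.

{\em Step 3: the density of the error.}
The density of $X$ is $f/Z$, where
\begin{equation}\label{eq:density}
 f(x)=\iint\overline{g(p')}\,g(p)\,e^{iN(p-p')\cdot x}\,\Xi(p',p)\,dp'dp
\end{equation}
and
\[
 \Xi(p',p):=\big(\Tr\rho\,e^{i\e p'\cdot\tilde A}e^{-i\e p\cdot\tilde A}\big)^n\,e^{NQ_{\gamma I}(p',p)} .
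\]
The function $\Xi$ is entire, and $|\Xi|\le1$ for real arguments.
On the complex polydisc of radius $L$, Taylor expansion gives
\[
 \log\Tr\rho\,e^{i\e p'\cdot\tilde A}e^{-i\e p\cdot\tilde A}=\e^2Q_{\Sigma(\rho)}(p',p)+O_L(\e^3).
\]
Consequently, for each $L$ there is a $\delta>0$ such that $\Psi:=\Xi\,e^{-NQ_\Sigma}$ satisfies $|\Psi|\le e^{\tau N}$ on that polydisc whenever $\e\le\delta$ and $\|\Sigma(\rho)-\Sigma_0\|\le\delta$.

In \eqref{eq:density}, write $\Xi=e^{NQ_\Sigma}\Psi$ and replace $\Psi$ by the superposition given by Lemma \ref{lem:shift}, with $m=2d$.
The region where all $|p_j|$ and $|p'_j|$ are at most $L/e$ contributes an error of at most $N^{O(1)}e^{\tau N(1-L)}$.
Outside this region, both the old and the new integrand are bounded by
\[
 N^{O(1)}\exp N\Big[1+\sum_j(|p_j|+|p'_j|)-c_1(|p|^2+|p'|^2)\Big].
\]
We fix $L$ so large that the total error is at most $N^{O(1)}e^{-tN}$.
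This also fixes $\delta$.

After the replacement, \eqref{eq:density} is a $\nu$-integral of expressions \eqref{eq:Fock} in which each coordinate of $y-x$ and $y'-x$ has modulus $\tau$.
The Schwarz inequality and \eqref{eq:Gauss} therefore give
\[
 f(x)\le N^{O(1)}\big(e^{N(\eta/4-F(x))}+e^{-tN}\big)\qquad(|x|\le R).
\]
Combining this with \eqref{eq:tail}, we obtain $\E_\rho e^{NF(X)}\le N^{O(1)}e^{\eta N/4}$.
This is at most $e^{\eta N/2}$ for large $N$.
\end{proof}

\section{Representation theorem}\label{sec:rep}

Given a loss $\ell$ and an estimator $M$, we measure performance by
\[
 \mathcal R_{n,\e}(M,\rho):=\frac1N\log\E_\rho\,e^{N\ell(X)} .
\]
If the error obeys a large deviation principle with rate function $F$, this quantity tends to $\sup(\ell-F)$.
The least favorable alternatives to $\rho$ will be its {\em tilts}
\[
 \rho[z]:=\frac{e^{z\cdot A}\rho\,e^{\overline z\cdot A}}{\Tr e^{z\cdot A}\rho\,e^{\overline z\cdot A}}\qquad(z\in\C^d).
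\]

\begin{theorem}[moderate deviation representation theorem]\label{thm:rep}
Let $A_1,\dots,A_d$ be bounded observables on a separable Hilbert space, and let $\ell$ be a loss.
\begin{itemize}
\item[{\rm (i)}] For every $\eta>0$ there are $\e_0>0$ and $N_0$ such that, whenever $\e\le\e_0$ and $n\e^2\ge N_0$, some estimator $M$ satisfies
\[
 \mathcal R_{n,\e}(M,\rho)\le\Lambda_{\Sigma(\rho)}(\ell)+\eta\qquad\text{for all states }\rho .
\]
\item[{\rm (ii)}] Let $\e_m\to0$ and $n_m\e_m^2\to\infty$, and let $M_m$ be any estimators on $\H^{\otimes n_m}$.
Then for every state $\rho$,
\[
 \lim_{L\to\infty}\ \limsup_{m\to\infty}\ \sup_{|z|\le L}\mathcal R_{n_m,\e_m}\big(M_m,\rho[\e_mz]\big)\ge\Lambda_{\Sigma(\rho)}(\ell).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We prove (i) by the usual two-stage method (cf.\ \cite{GillMassar}).
The closure $\mathcal K$ of the set of all matrices $\Sigma(\rho)$ is compact.
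For each $\Sigma_0\in\mathcal K$, choose $F_0\in\F_{\Sigma_0}$ with $\ell\le F_0+\Lambda_{\Sigma_0}(\ell)+\eta$, and take $\delta$ from Lemma \ref{lem:direct}.
By Lemma \ref{lem:cont}, we may decrease $\delta$ so that $\Lambda_{\Sigma_0}(\ell)\le\Lambda_\Sigma(\ell)+\eta$ whenever $\|\Sigma-\Sigma_0\|\le\delta$.
Cover $\mathcal K$ by finitely many balls with such centers $\Sigma_j$ and radii $\delta_j/3$.

Fix a small $\beta>0$.
Use $\lceil\beta n\rceil$ copies to measure, on separate batches, the observables $A_j$, $A_jA_k+A_kA_j$ and $i[A_j,A_k]$.
By Hoeffding's inequality, the resulting estimate $\hat\Sigma$ lies within $\min_j\delta_j/3$ of $\Sigma(\rho)$, except with probability $O(e^{-c'n})$, where $c'>0$ does not depend on $\rho$.
Choose an index $j$ with $\|\hat\Sigma-\Sigma_j\|\le2\delta_j/3$, or any index if there is none.
Apply the corresponding estimator of Lemma \ref{lem:direct} to the remaining copies, of which there are at least $(1-2\beta)n$.
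Outside the exceptional event we have $\|\Sigma(\rho)-\Sigma_j\|\le\delta_j$.
Therefore
\[
 \E_\rho e^{N\ell(X)}\le\exp N\big[\Lambda_{\Sigma(\rho)}(\ell)+3\eta+4\beta\|\ell\|_\infty\big]
 +O\big(e^{N\|\ell\|_\infty-c'n}\big).
\]
Since $n=N/\e^2$, the last term is negligible for small $\e$.
As $\eta$ and $\beta$ are arbitrary, (i) follows.

We turn to (ii), writing $\Sigma=\Sigma(\rho)$ and dropping the index $m$ from $n$, $\e$ and $N$.
Let $\lambda$ exceed the left-hand side.
We must show that $\Lambda_\Sigma(\ell)\le\lambda$, and may assume $\lambda<\max\ell$.
By Markov's inequality, under $\rho$ the error $X$ lies in the bounded set $\{\ell<\max\ell\}$ with probability tending to one.
Partition this set into $O(N^d)$ Borel cells of diameter at most $1/N$.
One cell $D_m$ has probability at least $N^{-O(1)}$.
Passing to a subsequence, we may assume that $D_m$ converges to a point $x_0$.

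Let $T:=M_m(\mu(\rho)+\e D_m)$ and
\[
 u_m(z):=\frac2N\log\Big\|\sqrt T\,\big(e^{\e z\cdot\tilde A}\sqrt\rho\big)^{\otimes n}\Big\|_2-\Re(z^\top\Sigma z).
\]
The operator inside the norm is holomorphic in $z$, so $u_m$ is psh.
By the choice of $D_m$, we have $u_m(0)\to0$.
Uniformly for bounded $z$,
\begin{align}
 \big\|e^{\e z\cdot\tilde A}\sqrt\rho\big\|_2^2&=1+\e^2\big(q_\Sigma(z)+\Re(z^\top\Sigma z)\big)+O(\e^3),\notag\\
 \mu(\rho[\e z])&=\mu(\rho)+\e\,\pi_\Sigma(z)+O(\e^2).\label{eq:mean}
\end{align}
The first expansion gives
\[
 u_m(z)=q_\Sigma(z)+\frac1N\log\Tr\rho[\e z]^{\otimes n}T+O(\e).
\]
By the second, if the true state is $\rho[\e z]$ and the outcome falls in $\mu(\rho)+\e D_m$, then the rescaled error is $x_0-\pi_\Sigma(z)+o(1)$.
For large $m$ the risk at $\rho[\e z]$ is at most $\lambda$, so that
\[
 \frac1N\log\Tr\rho[\e z]^{\otimes n}T\le\min\big\{0,\ \lambda-\ell(x_0-\pi_\Sigma(z))+o(1)\big\}.
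\]
Thus Lemma \ref{lem:limit} applies with $k(x):=(\ell(x_0-x)-\lambda)_+$.
For each $\eta>0$ it gives $F\in\F_\Sigma$ with $\ell(x)-F(x_0-x)\le\lambda+\eta$ for all $x$.
Hence $\Lambda_\Sigma(\ell)\le\lambda$.
\end{proof}

Tilts preserve the rank, and in finite dimension small tilts of $\rho$ have no singular part with respect to $\rho$.
Part (i), on the other hand, holds uniformly over all states.
So neither knowledge of the rank nor the presence of singular parts changes the optimal rate at a given state.

We say that a nonempty set $\M$ of states is {\em closed under small tilts} if each $\rho\in\M$ satisfies $\rho[z]\in\M$ for all sufficiently small $z$.
Examples are the set of all states, the set of states of a given rank, and the relatively open subsets of these sets.

\begin{theorem}[optimal confidence regions]\label{thm:conf}
Let $A_1,\dots,A_d$ be bounded observables on a separable Hilbert space, let $\M$ be closed under small tilts, and let $C$ be a bounded open convex neighborhood of the origin.
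Put
\[
 p_n(\e):=\inf_M\,\sup_{\rho\in\M}\P_\rho\{\hat\mu-\mu(\rho)\notin\e C\},
 \qquad E_*:=\inf_{\rho\in\M}E_{\Sigma(\rho)}(C).
\]
Then $E_*>0$, and
\[
 -\frac1{n\e^2}\log p_n(\e)\longrightarrow E_*\qquad(\e\to0,\ n\e^2\to\infty).
\]
If $E_*<\infty$, the least $n$ with $p_n(\e)\le\delta$ is asymptotic to $\log(1/\delta)/(E_*\e^2)$ as $\e,\delta\to0$.
\end{theorem}

\begin{proof}
The matrices $\Sigma(\rho)$ are uniformly bounded.
Hence Lemma \ref{lem:Dir}(a), applied to a small multiple of $|x|^2$, gives $E_*>0$.

Let $0<t<E_*$, and choose $b<1$ with $b^2E_*>t$.
Take a loss $0\le\ell\le t$ that vanishes on $b\overline C$ and equals $t$ outside $C$.
By \eqref{eq:scale}, for each $\rho\in\M$ some $F\in\F_{\Sigma(\rho)}$ is at least $t$ outside $bC$.
Thus $\Lambda_{\Sigma(\rho)}(\ell)\le0$.
Theorem \ref{thm:rep}(i) and Markov's inequality give $p_n(\e)\le e^{-N(t-o(1))}$.

Conversely, fix $\rho\in\M$ and $t>0$.
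Suppose that along some sequence with $\e\to0$ and $N\to\infty$ there are estimators whose error probability at $\rho[\e z]$ is $O(e^{-tN})$, uniformly for $z$ in each bounded set.
Let $b>1$, and take a loss $0\le\ell\le t$ that vanishes on $\overline C$ and equals $t$ outside $bC$.
At these states $\E\,e^{N\ell(X)}=O(1)$, so Theorem \ref{thm:rep}(ii) gives $\Lambda_{\Sigma(\rho)}(\ell)\le0$.
Hence $t\le E_{\Sigma(\rho)}(bC)=b^2E_{\Sigma(\rho)}(C)$.
Letting $b\to1$, we obtain $t\le E_{\Sigma(\rho)}(C)$.
Since these tilts eventually belong to $\M$, the limit is established.
The last assertion follows because $p_n(\e)$ is nonincreasing in $n$.
\end{proof}

We now return to the parametric models of \cite{FY17}.
Let $\H$ be finite dimensional, and let $\{\rho_\theta\}$ be a $d$-dimensional model with $\rho:=\rho_{\theta_0}$.
The hypotheses of the i.i.d.\ q-LAN theorem of \cite{FY17} say that the Lebesgue decomposition satisfies
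\begin{equation}\label{eq:FY}
 \rho_{\theta_0+h}=R_h\rho R_h+\rho_h^\perp,\qquad
 R_h=I+\tfrac12h\cdot L+o(|h|),\qquad \Tr\rho_h^\perp=o(|h|^2).
\end{equation}
The $L_j$ are then symmetric logarithmic derivatives.
We put $J_{jk}:=\Tr\rho L_jL_k$ and assume $\Re J>0$.
The tangent space is {\em $D$-invariant} if each $i[L_j,\rho]$ is a real linear combination of the operators $L_k\rho+\rho L_k$.

\begin{corollary}[confidence regions for $D$-invariant models]\label{cor:qlan}
Assume \eqref{eq:FY}, $\Re J>0$ and $D$-invariance, and let $\Sigma:=(\Re J)^{-1}J(\Re J)^{-1}$.
Define
\[
 p(r):=\sup_{K>0}\ \liminf_{n\to\infty}\ \inf_M\ \sup_{|h|\le K}
 \P_{\rho_{\theta_0+h/\sqrt n}}\{\hat h-h\notin rC\},
\]
where $M$ runs over the POVMs on $\H^{\otimes n}$ with outcome $\hat h\in\R^d$.
Then
\[
 \lim_{r\to\infty}-r^{-2}\log p(r)=E_\Sigma(C).
\]
\end{corollary}

\begin{proof}
Let $A:=(\Re J)^{-1}L$.
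Then $\mu(\rho_{\theta_0+h})=h+o(|h|)$ and $\Sigma(\rho)=\Sigma$.
We take $\e=r/\sqrt n$, so that $N=r^2$, and identify $\hat h$ with $\sqrt n\,\hat\mu$.

If $t<E_\Sigma(C)$, choose $b<1$ and $F\in\F_\Sigma$ with $F\ge t$ outside $bC$.
For fixed $r$ and $K$ we have $\hat h-h=rX+o(1)$ as $n\to\infty$.
Lemma \ref{lem:direct} therefore gives, for each $\eta>0$, that $p(r)\le e^{-r^2(t-\eta)}$ for all large $r$.

For the converse we first show that, uniformly for bounded $z$,
\begin{equation}\label{eq:close}
 \Big\|\rho[z/\sqrt n]^{\otimes n}-\rho_{\theta_0+\pi_\Sigma(z)/\sqrt n}^{\otimes n}\Big\|_1\longrightarrow0 .
\end{equation}
By $D$-invariance, there is an $h\in\R^d$ with
\[
 (z\cdot A)\rho+\rho(\overline z\cdot A)=\tfrac12\big((h\cdot L)\rho+\rho(h\cdot L)\big).
\]
Taking the trace against each $A_j$ shows that $h=\pi_\Sigma(z)$.
The operator $Y:=(z\cdot A-\frac12h\cdot L)\sqrt\rho$ vanishes on $\ker\rho$ and satisfies $Y\sqrt\rho+\sqrt\rho\,Y^*=0$.
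Hence its range lies in the support of $\rho$, and $Y=i\sqrt\rho\,H$ for a Hermitian $H$ that is real linear in $z$.
With $s:=n^{-1/2}$, it follows that
\[
 e^{sz\cdot A}\sqrt\rho\;e^{-isH}=R_{sh}\sqrt\rho+o(s).
\]
After normalization, the two sides are purifications of $\rho[sz]$ and of the state proportional to $R_{sh}\rho R_{sh}$.
Their overlap has modulus $1-o(1/n)$, so the $n$th tensor powers of these two states are at trace distance $o(1)$.
Moreover $\rho_{\theta_0+sh}^{\otimes n}\ge(R_{sh}\rho R_{sh})^{\otimes n}$, and the trace of the right-hand side tends to one by \eqref{eq:FY}.
This proves \eqref{eq:close}.

Suppose that $p(r)<e^{-tr^2}$ along a sequence $r\to\infty$, and fix $b>1$.
For each such $r$, use \eqref{eq:close} and \eqref{eq:mean} to choose $n\ge r^4$ and an estimator with
\[
 \P_{\rho[\e z]}\{X\notin bC\}\le2e^{-tr^2}\qquad(|z|\le r).
\]
The converse argument in the proof of Theorem \ref{thm:conf} uses only these tilts.
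It gives $t\le b^2E_\Sigma(C)$, and we let $b\to1$.
\end{proof}

\section{Examples}\label{sec:example}

We compare $E_\Sigma(C)$ with the best exponent of a normal error law, namely
\[
 E^{\rm G}_\Sigma(C):=\sup_{x_0,H}\ \inf_{x\notin C}\tfrac12(x-x_0)^\top H(x-x_0).
\]
Here $x_0\in\R^d$, and $H\ge0$ is a real matrix with $\sqrt\Sigma H\sqrt\Sigma\le I$.
Lemma \ref{lem:Dir}(a) shows that $E^{\rm G}_\Sigma(C)\le E_\Sigma(C)$.

\subsection{Ellipsoids}

Let $\Sigma\ne0$ and $C=\{x^\top\Gamma x<1\}$, where $\Gamma>0$ is real.
A multiple of $1-x^\top\Gamma x$ solves \eqref{eq:Dir}, and Lemma \ref{lem:Dir}(b) gives
\begin{equation}\label{eq:ell}
 E_\Sigma(C)=E^{\rm G}_\Sigma(C)=\frac1{2\,\|\sqrt\Gamma\,\Sigma\sqrt\Gamma\|}.
\end{equation}
At high confidence this operator norm takes the place of the Holevo bound
$\Tr\Gamma\,\Re\Sigma+\Tr|\sqrt\Gamma\,\Im\Sigma\sqrt\Gamma|$.

More generally, suppose that $C=-C$ and $V:=\Re\Sigma>0$.
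Let $r$ be the largest number with $\{x^\top V^{-1}x<r^2\}\subset C$.
Then
\begin{equation}\label{eq:two}
 r^2/4\le E^{\rm G}_\Sigma(C)\le E_\Sigma(C)\le r^2/2 .
\end{equation}
For the first inequality, take $H=V^{-1}/2$ and use $\Sigma\le2V$.
For the last, note that $C$ lies in a slab $\{|a\cdot x|<1\}$ with $a^\top Va=r^{-2}$, and apply \eqref{eq:ell} to ellipsoids containing $C$ with $\Gamma\to aa^\top$.

We shall also need the following observation.
If $\Re\Sigma=I$ and $\Sigma$ has rank $d/2$, then
\begin{equation}\label{eq:cubeG}
 E^{\rm G}_\Sigma\big((-1,1)^d\big)=1/4 .
\end{equation}
Indeed, $\Tr H=\Tr\sqrt\Sigma H\sqrt\Sigma\le d/2$, so some $H_{jj}$ is at most $1/2$.
From any $x_0$, a step of length at most one along the $j$th axis leaves the cube.
This gives the upper bound, and \eqref{eq:two} gives the lower bound.

\subsection{Two Pauli observables}

Let $\H=\C^2$ and $A=(\sigma_1,\sigma_2)$.
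Then
\[
 \Sigma(\rho)=\Sigma_s-\mu(\rho)\mu(\rho)^\top,\qquad
 \Sigma_s:=\begin{pmatrix}1&is\\-is&1\end{pmatrix},\qquad s:=\Tr\rho\sigma_3 .
\]
At the north pole, $\Sigma(\rho)=\Sigma_1$ has rank one, and \eqref{eq:Dir} becomes
\[
 \Delta w=-1\ \text{ in }C,\qquad w=0\ \text{ on }\partial C .
\]
Its solution $w_C$ is the torsion function of $C$.
Hence $E_{\Sigma_1}(C)=\max w_C$.
By Corollary \ref{cor:qlan}, this is also the optimal exponent for the rank-changing spin-1/2 model of \cite[Section 5]{FY17} at its singular point.

\begin{corollary}\label{cor:pauli}
For $A=(\sigma_1,\sigma_2)$ and the set $\M$ of all qubit states, the exponent in Theorem \ref{thm:conf} is $E_*=\max w_C$.
\end{corollary}

\begin{proof}
We have $\Sigma(\rho)\le\Sigma_s$ and $\Sigma_{-s}=\overline{\Sigma_s}$.
Moreover $\Sigma_0\le\Sigma_s/(1-s)$ for $0<s<1$.
It therefore suffices to prove $E_{\Sigma_s}(C)\ge\max w_C$ for $0<s<1$.
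By approximation from inside, we may assume that $C$ is smooth and strictly convex.

Payne's inequality says that $f:=\max w_C-w_C$ satisfies $|\nabla f|^2\le2f$.
The truncation $F=\chi\circ f\in\F_{\Sigma_1}$ from the proof of Lemma \ref{lem:Dir} inherits this inequality, since $\chi'(y)^2y\le\chi(y)$.
So $\sqrt{2F}$ is $1$-Lipschitz, and the Schwarz inequality gives
\[
 F_s(x):=\inf_{x'}\Big\{\frac{F(x')}s+\frac{|x-x'|^2}{2(1-s)}\Big\}\ \ge\ F(x).
\]
After a translation, $F(0)=F_s(0)=0$.
Since $\Sigma_s=s\Sigma_1+(1-s)I$, the continuous function $u:=q_{\Sigma_s}-F_s\circ\pi_{\Sigma_s}$ is the supremum over $y\in\R^2$ of
\[
 \frac1s\Big[q_{\Sigma_1}(sz)-F\big(y+\pi_{\Sigma_1}(sz)\big)\Big]
 +\Big[(1-s)|z|^2-\frac{|2(1-s)\,\Re z-y|^2}{2(1-s)}\Big].
\]
The first bracket is psh and the second is pluriharmonic, so $u$ is psh.
Lemma \ref{lem:limit}, with $u_m=u$ and $k=F$, gives an element of $\F_{\Sigma_s}$ lying above $F-\eta$.
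Outside $C$, the value of $F$ is as close to $\max w_C$ as we please.
\end{proof}

For the square $C=(-1,1)^2$, separation of variables gives
\[
 \max w_C=\frac12-\frac{16}{\pi^3}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^3\cosh((2j+1)\pi/2)}=0.29468\ldots
\]
Thus estimating both $\Tr\rho\sigma_1$ and $\Tr\rho\sigma_2$ within $\pm\e$, with probability $1-\delta$ for every qubit state, takes
\[
 (3.393\ldots+o(1))\;\e^{-2}\log(1/\delta)
\]
copies as $\e,\delta\to0$.
By \eqref{eq:cubeG}, the best normal error law has the constant $4$, the same as measuring each observable on half of the copies.

\subsection{A gain approaching two}

By \eqref{eq:two}, the ratio $E_\Sigma(C)/E^{\rm G}_\Sigma(C)$ is at most two for symmetric regions.
We show that this bound is sharp.

Let $d=2m$, where $m$ is a power of two.
Let $U$ be the normalized Sylvester--Hadamard matrix of order $m$, acting on the span of $e_1,\dots,e_m$ in $\C^{m+1}$.
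Put $v_j:=e_j$ and $v_{m+j}:=iUe_j$ for $1\le j\le m$, and let
\[
 \rho:=|e_0\rangle\langle e_0|,\qquad A_j:=|v_j\rangle\langle e_0|+|e_0\rangle\langle v_j| .
\]
The pure state model $\rho_\theta:=\rho[\theta/2]$, $\theta\in\R^d$, satisfies the hypotheses of Corollary \ref{cor:qlan} at $\theta_0=0$, with
\[
 \Sigma=I+iS,\qquad S=\begin{pmatrix}0&U\\-U&0\end{pmatrix},\qquad|S_{jk}|\le\sqrt{2/d}.
\]
For $C=(-1,1)^d$ we claim that
\begin{equation}\label{eq:gap}
 E^{\rm G}_\Sigma(C)=\frac14,\qquad \lim_{d\to\infty}E_\Sigma(C)=\frac12 .
\end{equation}
By \eqref{eq:two} and \eqref{eq:cubeG}, only a lower bound on $E_\Sigma(C)$ remains to be proved.

Fix $\eta\in(0,1)$ and let $\alpha:=\eta^{-1}\log d$.
Define an even function $\psi$ by
\[
 \psi(0)=\psi'(0)=0,\qquad\psi''(s)=\min\{1,\,e^{\alpha|s|}/d\}.
\]
Then $\psi(1)\ge(1-\eta)^2/2$.
We also have $\psi''\le2\alpha^2\psi+2/d$.
For $|s|\le\eta$ this is the inequality $2\alpha|s|\le e^{\alpha|s|}$, and for $|s|\ge\eta$ it follows because $\psi$ increases with $|s|$.

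The Hessian $D$ of $f(x):=\sum_j\psi(x_j)$ is diagonal with $0\le D\le I$, and $\Tr D\le\alpha^2+2$ wherever $f\le1/2$.
At such points
\[
 \|\sqrt\Sigma D\sqrt\Sigma\|=\|\sqrt D\,\Sigma\sqrt D\|
 \le1+\|\sqrt D\,S\sqrt D\|_2\le1+\sqrt{2/d}\,(\alpha^2+2)=:\kappa_d .
\]
Lemma \ref{lem:Dir}(a), applied to $f/\kappa_d$, gives $E_\Sigma(C)\ge(1-\eta)^2/(2\kappa_d)$.
Since $\kappa_d\to1$ and $\eta$ is arbitrary, \eqref{eq:gap} follows.

The value $1/2$ is the exponent for the expectation of a single observable of unit variance.
For quadratic loss, incompatibility doubles the cost in this model: the Holevo bound with $\Gamma=I$ is $2d$, against $\Tr\Re\Sigma=d$.
For simultaneous confidence intervals of high level, the extra cost disappears as $d$ grows.

\section{Concluding remarks}\label{sec:conclusion}

For expectation values in an unknown state, the moderate deviation rate functions of collective measurements are described by the single inequality \eqref{eq:adm}.
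Its quadratic solutions give the familiar Gaussian theory.
The remaining solutions can be realized as well, and they are needed for optimal confidence regions as simple as a square.

Several questions are not settled here.
We have not determined the exponent at a fixed tolerance $\e$, only its leading behavior as $\e\to0$.
Our estimates are not uniform in $d$, so the limit in \eqref{eq:gap} is taken last.
The pointer state comes from an existence theorem, and we give no efficient way of preparing it.
Finally, the attainability part of Corollary \ref{cor:qlan} does not use $D$-invariance, but its converse does.
Finding the optimal confidence regions in multiparameter models that are not $D$-invariant would need a different lower bound.

\appendix
\section*{Appendix: Terms and quoted results}

We write $z\cdot\zeta=\sum_jz_j\zeta_j$, without complex conjugation, and $\overline\Sigma$ for the entrywise conjugate of $\Sigma$.
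The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$.

An upper semicontinuous function $u:\C^d\to[-\infty,\infty)$ is {\em plurisubharmonic} if it is subharmonic, or identically $-\infty$, on each complex line.
For $u\in C^2$ this means that the Levi form $[\partial^2u/\partial\overline z_j\partial z_k]$ is positive semidefinite.
We use the following standard facts \cite[Chapter 2]{Klimek}.
The logarithm of the norm of a holomorphic function with values in a Hilbert space is psh.
For psh functions that are locally uniformly bounded above, the upper semicontinuous regularizations of the supremum of a family, and of the limit superior of a sequence, are psh.
The convolution of a psh function $u\not\equiv-\infty$ with a smooth radial probability density of compact support is smooth, psh, and at least $u$.

{\em H\"ormander's theorem} \cite[Theorem 4.4.2]{Hormander}.
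Let $\varphi$ be psh on $\C^d$, and let $\alpha$ be a $\overline\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$.
Then $\overline\partial v=\alpha$ has a solution with
\[
 \int|v|^2e^{-\varphi}(1+|y|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}.
\]

{\em Payne's inequality} \cite{Payne}, \cite[Chapter 6]{Sperb}.
Let $C\subset\R^2$ be a bounded, smooth, strictly convex domain.
If $\Delta w=-1$ in $C$ and $w=0$ on $\partial C$, then $|\nabla w|^2\le2(\max w-w)$.

\end{document}
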